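\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\rk}{rk}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ket}[1]{\left|#1\right\rangle}

\title{Entanglement distillation from code states and stabilizer states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the asymptotic rate at which SLOCC transformations turn a stabilizer state into Greenberger--Horne--Zeilinger (GHZ) states shared by all $k$ parties. This rate is at most the entanglement across a minimum cut. We prove equality for every genuinely entangled CSS state with one qudit per party, over any finite field. In particular, every connected bipartite graph state yields exactly one GHZ state per copy. For an arbitrary stabilizer state of qudits of prime dimension $p$, distributed in any way, we obtain at least a fraction $1-\log k/\log p$ of the minimum cut. The second result comes from a min-cut theorem for measurements: if every cut carries at least $\lambda$ qudits of entanglement, then local Pauli measurements on one copy produce uniformly random shares of zero with $\lambda-3k$ digits each.
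\end{abstract}

\section{Introduction}\label{sec:intro}

Transformations of pure states by stochastic local operations and classical communication (SLOCC) are known in algebraic complexity theory as restrictions of tensors \cite{CDS}. In this correspondence the rate of GHZ distillation is the logarithm of Strassen's asymptotic subrank. We begin by fixing notation. There are $k\ge3$ parties, states are unnormalized vectors in tensor products of finite dimensional complex spaces, and logarithms are to base $2$. A \emph{cut} is a nonempty proper subset $S$ of $[k]=\{1,\ldots,k\}$. Its complement is $\overline S$, and $\rk_S\psi$ is the Schmidt rank of $\psi$ across it.

\begin{defn}
A state $\psi$ can be transformed into $\phi$ by SLOCC if $\phi=(A_1\otimes\cdots\otimes A_k)\psi$ for some linear maps $A_i$. Let $\GHZ_m=\sum_{j=1}^m\ket{j}^{\otimes k}$, and let $m_n$ be the largest $m$ for which $\psi^{\otimes n}$ can be transformed into $\GHZ_m$. The \emph{distillation rate} and the \emph{minimum cut} of $\psi$ are
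\begin{equation}
R(\psi)=\lim_{n\to\infty}\frac1n\log m_n,\qquad E(\psi)=\min_{S\text{ a cut}}\log\rk_S\psi.
\end{equation}
\end{defn}

Schmidt ranks are multiplicative and do not grow under SLOCC, so $R(\psi)\le E(\psi)$. Strassen proved equality for a triangle of EPR pairs \cite{Strassen87}. Vrana and Christandl extended this to every product of GHZ states shared by subsets of the parties \cite{VC17}. Postselection is essential for their result: Sun has shown that the rate with vanishing error is a partition bound, which is in general smaller \cite{Sun} (see also \cite{SE,IRT}).

Products of GHZ states are a small part of the class of stabilizer states, and one may ask whether $R=E$ holds for the whole class. For three parties and prime dimension it does, because such stabilizer states decompose into EPR pairs and GHZ states \cite{BFG,LG}. For $k\ge4$ there is no such decomposition. Entanglement of assistance \cite{HOW}, followed by teleportation, gives $R\ge E/(k-1)$. The methods that have produced exact rates for GHZ shares, W states and some Dicke states \cite{Strassen91,VC15,VC17,CVZ,AVZ} all use a linear relation over $\Z$ between local labels, that is, a continuous local symmetry. A stabilizer state has relations modulo $p$, and often it has no continuous symmetry other than scalars.

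Our first result gives the exact rate for Calderbank--Shor--Steane (CSS) states with one qudit per party. Up to local unitaries these are the following states.

\begin{defn}
The \emph{code state} of a linear code $C\subseteq\F_q^k$ is
\begin{equation}
\ket C=\sum_{x\in C}\ket{x_1}\ket{x_2}\cdots\ket{x_k}.
\end{equation}
Let $C_S$ consist of the words of $C$ that vanish outside $S$. The code is \emph{connected} if $C\ne C_S\oplus C_{\overline S}$ for every cut $S$.
\end{defn}

The rank $\rk_S\ket C$ is the index of $C_S\oplus C_{\overline S}$ in $C$. Thus $C$ is connected precisely when $\ket C$ is entangled across every cut, and in that case $E(\ket C)=\log q$. Otherwise $R=E=0$.

\begin{thm}\label{thm:code}
Let $q$ be a prime power and $C\subseteq\F_q^k$ a connected linear code, with one symbol held by each party. Then
\begin{equation}
R(\ket C)=E(\ket C)=\log q.
\end{equation}
\end{thm}

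The four-qubit cluster state shows both the difficulty and the idea of the proof. It is the state of the binary code $\{(u,v,u+v,u+v)\}$, and in $n$ copies $u$ and $v$ run over $\F_2^n$. Suppose that the parties try to obtain a GHZ state by discarding computational basis states. They then need a tricoloured sum-free set in $\F_2^n$, and by the cap set bound \cite{EG,BCC} such a set has at most $1.89^n$ elements.

Instead, we identify $\F_2^n$ with the field of order $2^n$. Multiplication by a nonzero scalar is a local symmetry of the $n$ copies, and these symmetries form a \emph{cyclic} group of order $2^n-1$. Each party discards $\ket0$ and passes to the basis of multiplicative characters. The coefficient of $\ket{\chi_1}\cdots\ket{\chi_4}$ is then
\begin{equation}
\sum_{w\ne0}(\chi_1\chi_2\chi_3\chi_4)(w)\cdot\sum_{t\ne0,1}\chi_1(t)\chi_2(1-t).
\end{equation}
The second factor is a Jacobi sum, which is nonzero for $n\ge2$. So the support has become the solution set of one linear equation modulo $2^n-1$. To this equation Strassen's quadratic weights apply, at the loss of only a constant factor. For a general code the coefficients are hypergeometric sums, and we use Deligne's theorem on weights to show that a constant fraction of them is nonzero.

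Our second result concerns all stabilizer states in prime dimension, with any number of qudits per party. It involves the constant
\begin{equation}
\Gamma_{p,k}=\min_{0<\gamma<1}\frac{1+\gamma+\cdots+\gamma^{p-1}}{\gamma^{(p-1)/k}}.
\end{equation}
The first $\lceil p/k\rceil$ terms of the numerator are each at least the denominator, so $\Gamma_{p,k}\ge p/k$.

\begin{thm}\label{thm:stab}
Let $\psi$ be a stabilizer state of qudits of prime dimension $p$, distributed among $k$ parties in any way. Then
\begin{equation}
E(\psi)\ge R(\psi)\ge\frac{\log\Gamma_{p,k}}{\log p}E(\psi)\ge\left(1-\frac{\log k}{\log p}\right)E(\psi).
\end{equation}
\end{thm}

For fixed $k$ the min-cut formula therefore holds to leading order as $p\to\infty$, uniformly in the state and in the number of qudits. We do not prove $R=E$ for general stabilizer states at fixed $p$. However, we derive Theorem~\ref{thm:stab} from a min-cut theorem that is asymptotically exact for every $p$. For a finite abelian group $A$, let
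\begin{equation}
Z(A)=\{x\in A^k\mid x_1+\cdots+x_k=0\}.
\end{equation}
The uniform distribution on $Z(A)$ is what the parties see when they measure $\GHZ_{|A|}$ in the Fourier basis.

\begin{thm}\label{thm:shares}
Let $\psi$ be as in Theorem~\ref{thm:stab}, and write $E(\psi)=\lambda\log p$. If $1\le r\le\lambda-3k$, then each party can measure $r$ commuting Pauli operators on its part of one copy of $\psi$ so that the joint outcome is uniformly distributed on $Z(\F_p^r)$.
\end{thm}

No local measurements achieve this with $r>\lambda$. Indeed, for each cut $S$ the sum $\sum_{i\in S}x_i$ takes $p^r$ values and is known on both sides. The corresponding conditional states of $\overline S$ are mutually orthogonal, hence $\rk_S\psi\ge p^r$.

\section{Proof of main results}\label{sec:proof}

We say that $\psi$ \emph{degenerates} to $\phi$ if $(A_1(\epsilon)\otimes\cdots\otimes A_k(\epsilon))\psi=\phi+O(\epsilon)$ for some matrices $A_i(\epsilon)$ of Laurent polynomials. In that case $R(\psi)\ge R(\phi)$ \cite{Bini,Strassen87,VC15}. We also use $R(\psi^{\otimes n})=nR(\psi)$ and $R(\GHZ_m)=\log m$.

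Both protocols lead to a state supported on $Z(A)$ whose coefficients we do not control. The first lemma extracts a GHZ state from it. The argument combines the quadratic construction of Behrend and Strassen \cite{Behrend,Strassen87} with a random shift, as in \cite{VC17}.

\begin{lem}\label{lem:diag}
Let $A=(\Z/M\Z)^r$ and $\phi=\sum_{x\in Z(A)}f(x)\ket{x_1}\cdots\ket{x_k}$. If $f$ is nonzero on a fraction $\delta>0$ of $Z(A)$, then $\phi$ degenerates to $\GHZ_m$ for some $m\ge\delta\,(M/(k-1))^r$.
\end{lem}
\begin{proof}
Let $b=\lceil M/(k-1)\rceil$ and $B=\{0,\ldots,b-1\}^r$, so that $(k-1)(b-1)<M$. Fix $a\in Z(A)$. A party $i<k$ keeps the basis states $a_i+t_i$ with $t_i\in B$, and party $k$ keeps the states $a_k-(k-1)t_k$ with $t_k\in B$. At each party, different elements of $B$ give different basis states. A surviving term satisfies
\begin{equation}\label{eq:average}
t_1+\cdots+t_{k-1}=(k-1)t_k
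\end{equation}
modulo $M$. All coordinates on both sides lie in $[0,M)$, so \eqref{eq:average} holds in $\Z^r$.

Let each party $i<k$ multiply its basis states by $\epsilon^{\|t_i\|^2}$, and party $k$ by $\epsilon^{-(k-1)\|t_k\|^2}$. By \eqref{eq:average}, the total exponent of a term is $\sum_{i<k}\|t_i-t_k\|^2$. The limit $\epsilon\to0$ retains the terms with $t_1=\cdots=t_k=t$, whose coefficients are $f(a+(t,\ldots,t,-(k-1)t))$. After rescaling, the nonzero ones form a GHZ state. If $a$ is uniform on $Z(A)$, their expected number is $\delta b^r$.
\end{proof}

For code states we need square-root cancellation in character sums over the complement of a hyperplane arrangement. This is known. The vanishing argument is that of Esnault, Schechtman and Viehweg \cite{ESV}, and the finite field setting was studied by Loeser \cite{Loeser}. We derive the required form from the general theorems. Call a tuple $\chi=(\chi_1,\ldots,\chi_k)$ of characters of $\F_Q^\times$ \emph{resonant} if $\chi_S:=\prod_{i\in S}\chi_i$ is trivial for some cut $S$.

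\begin{lem}\label{lem:weil}
Let $D\subseteq\F_Q^k$ be a subspace of dimension $d$ on which no coordinate vanishes identically. Put $D^\times=D\cap(\F_Q^\times)^k$ and
\begin{equation}\label{eq:J}
J(\chi)=\sum_{x\in D^\times}\chi_1(x_1)\cdots\chi_k(x_k).
\end{equation}
Then $J(\chi)=0$ unless $\chi_1\cdots\chi_k=1$. If $\chi$ is not resonant, then
\begin{equation}
|J(\chi)|\le k2^k(Q-1)Q^{(d-1)/2}.
\end{equation}
\end{lem}
\begin{proof}
The first claim follows because $D^\times$ is invariant under scalars. Assume that $\chi_1\cdots\chi_k=1$ and that $\chi$ is not resonant. Let $Y$ be the complement of the hyperplanes $H_i=\{x_i=0\}$ in the projective space $\mathbb P(D)$. It is a smooth affine variety of dimension $d-1$, and
\begin{equation}\label{eq:projective}
\frac{J(\chi)}{Q-1}=\sum_{x\in Y(\F_Q)}\prod_{i<k}\chi_i(x_i/x_k).
\end{equation}
If $d=1$ the sum has one term, so let $d\ge2$. Fix a prime $\ell$ not dividing $Q$. The summand is the trace function of a tensor product $\mathcal L$ of $\ell$-adic Kummer sheaves. This sheaf is lisse of rank one and has finite order prime to $Q$, so it is tame and pure of weight $0$. From now on all geometry and cohomology is over $\overline\F_Q$.

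Blow up the strict transforms of all nonempty intersections $F$ of the hyperplanes, in order of increasing dimension. The result is a smooth projective compactification $j:Y\to X$, whose boundary is a normal crossing divisor with one component for each $F$, the hyperplanes themselves included \cite{DCP}. Let $S=\{i\mid F\subseteq H_i\}$. This set is nonempty, and it is proper because the coordinates have no common zero in $\mathbb P(D)$. The order of $x_i/x_k$ along the component of $F$ is $1_S(i)-1_S(k)$. Since $\chi_1\cdots\chi_k=1$, the monodromy of $\mathcal L$ around that component is $\chi_S$, which is nontrivial.

For a tame rank one sheaf with nontrivial monodromy around every component of a normal crossing boundary, the map $j_!\mathcal L\to Rj_*\mathcal L$ is an isomorphism \cite[Sommes trig., 1.19]{SGA}. Hence $H^i_c(Y,\mathcal L)=H^i(Y,\mathcal L)$. As $Y$ is smooth and affine, Artin's vanishing theorem and Poincar\'e duality show that the right hand side is zero for $i>d-1$ and the left hand side is zero for $i<d-1$.

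A tame lisse sheaf of rank one has the same Euler characteristic as the constant sheaf \cite{Illusie}. The Euler characteristic of a projective space is the dimension of the underlying vector space, so inclusion--exclusion gives
\begin{equation}
\dim H_c^{d-1}(Y,\mathcal L)=\Bigl|\sum_{S\subseteq[k]}(-1)^{|S|}\dim D_{\overline S}\Bigr|\le k2^k.
\end{equation}
By Deligne's theorem \cite[3.3.1]{Deligne}, the eigenvalues of Frobenius on $H^i_c$ of a sheaf of weight $0$ have absolute value at most $Q^{i/2}$. The Grothendieck trace formula now bounds \eqref{eq:projective} by $k2^kQ^{(d-1)/2}$.
\end{proof}

An upper bound on individual coefficients forces many of them to be nonzero, provided that the resonant ones carry little of the norm. This is where connectedness enters.

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $d=\dim C$, $Q=q^n$ and $M=Q-1$, where $n$ is large enough that $M\ge2^{k+3}$. A basis of $\F_Q$ over $\F_q$ identifies $\ket C^{\otimes n}$ with $\ket D$, where $D=C\otimes_{\F_q}\F_Q\subseteq\F_Q^k$. Extending scalars preserves the dimensions of the subcodes $C_S$, so $D$ is connected. In particular, no coordinate vanishes on it.

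Each party applies the map that sends $\ket0$ to $0$ and sends $\ket y$, for $y\ne0$, to $\sum_\eta\eta(y)\ket\eta$. Here $\eta$ runs over the characters of $\F_Q^\times$, which form a group $A\cong\Z/M\Z$. The resulting state is $\sum_\chi J(\chi)\ket{\chi_1}\cdots\ket{\chi_k}$, with $J$ as in \eqref{eq:J}, and it is supported on $Z(A)$. By Parseval's identity,
\begin{equation}\label{eq:total}
\sum_\chi|J(\chi)|^2=M^k|D^\times|\ge M^kQ^d\left(1-\frac kQ\right).
\end{equation}

Fix a cut $S$. For $g\in\F_Q^\times$, let $g_Sx$ be obtained from $x$ by multiplying the coordinates in $S$ by $g$. Orthogonality of characters gives
\begin{equation}
\begin{split}
\sum_{\chi:\,\chi_S=1}|J(\chi)|^2&=\frac1M\sum_{g}\sum_\chi\chi_S(g)|J(\chi)|^2\\
&=M^{k-1}\sum_g\bigl|\{x\in D^\times\mid g_Sx\in D^\times\}\bigr|.
\end{split}
\end{equation}
The set for $g=1$ has at most $Q^d$ elements. If $g\ne1$ and both $x$ and $g_Sx$ lie in $D$, then so does $(g_Sx-x)/(g-1)$, which is the part of $x$ supported on $S$. Thus $x\in D_S\oplus D_{\overline S}$, and by connectedness there are at most $Q^{d-1}$ such words. Therefore
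\begin{equation}\label{eq:resonant}
\sum_{\chi:\,\chi_S=1}|J(\chi)|^2\le2M^{k-1}Q^d.
\end{equation}

There are fewer than $2^k$ cuts. By \eqref{eq:total} and \eqref{eq:resonant}, the nonresonant tuples contribute at least
\begin{equation}
M^kQ^d\left(1-\frac kQ-\frac{2^{k+1}}M\right)\ge\frac12M^kQ^d
\end{equation}
to the sum of squares. By Lemma~\ref{lem:weil}, each of them contributes at most $k^24^kM^2Q^{d-1}$. So at least $M^{k-1}/(2k^24^k)$ coefficients are nonzero, while $|Z(A)|=M^{k-1}$. Lemma~\ref{lem:diag} with $r=1$ shows that $\ket C^{\otimes n}$ degenerates to $\GHZ_m$ with
\begin{equation}\label{eq:finite}
m\ge\frac{q^n-1}{2k^34^k}.
\end{equation}
Hence $R(\ket C)\ge\frac1n\log m$, and letting $n\to\infty$ gives $R(\ket C)\ge\log q$.
\end{proof}

We turn to general stabilizer states. Suppose that party $i$ holds $n_i$ qudits of prime dimension $p$, and let $\zeta=e^{2\pi\sqrt{-1}/p}$. Its Pauli operators $P(v_i)$ are labelled by the symplectic space $V_i=\F_p^{2n_i}$, with phases chosen so that $P(v_i)^p=I$ and $P(0)=I$. Let $V$ be the orthogonal direct sum of the $V_i$, with form $[\cdot,\cdot]$. For $v\in V$ with components $v_i$, put $P(v)=\bigotimes_iP(v_i)$. Then $P(u)P(v)$ is proportional to $P(u+v)$, and $P(u)P(v)=\zeta^{[u,v]}P(v)P(u)$.

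A stabilizer state $\psi$ is a joint eigenvector of the operators $P(s)$, $s\in L$, where $L\subseteq V$ is Lagrangian, that is, $L=L^\perp$. If $v\notin L$, then $P(v)$ fails to commute with one of these operators, so its expectation in $\psi$ is zero. For $S\subseteq[k]$ let $V_S=\bigoplus_{i\in S}V_i$, let $v_S$ be the component of $v$ in $V_S$, and put $L_S=L\cap V_S$. The reduced state on $S$ is proportional to a projection of rank $p^{h_L(S)}$, where
\begin{equation}\label{eq:h}
h_L(S)=\sum_{i\in S}n_i-\dim L_S
\end{equation}
(see e.g.\ \cite{Fattal,LG}). In particular $h_L(S)=h_L(\overline S)$ and $h_L([k])=0$. We write $\lambda(L)$ for the minimum of $h_L$ over all cuts.

For an isotropic subspace $W$, let
\begin{equation}
L[W]=(L\cap W^\perp)+W.
\end{equation}
This is again Lagrangian, and it describes the state after the operators labelled by $W$ have been measured. For $U\subseteq[k]$, $c\in\F_p^U$ and $v\in V$ we write $c\cdot v=\sum_{i\in U}c_iv_i$. Finally, $W(s)$ denotes the span of the components $s_1,\ldots,s_k$ of a vector $s$. It is isotropic.

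The plan is to pick a random element of $L$ and let every party measure its own component. The next lemma shows that the outcomes can be made to satisfy only one linear relation, while the minimum cut drops by at most one.

\begin{lem}\label{lem:step}
Let $L$ be Lagrangian with $\lambda(L)\ge m\ge3k$. Then there is an $s\in L$ such that
\begin{enumerate}
\item[(a)] for $c\in\F_p^k$, the vector $c\cdot s$ lies in $L$ only if $c$ is constant;
\item[(b)] $\lambda(L[W(s)])\ge m-1$.
\end{enumerate}
\end{lem}
\begin{proof}
For $s\in L$ and nonempty $U\subseteq[k]$, let $\kappa(U)$ be the dimension of
\begin{equation}
K(U)=\{c\in\F_p^U\mid[c\cdot s,a]=0\text{ for all }a\in L_U\}.
\end{equation}
This space contains the constants, since $[s_U,a]=[s,a]=0$ for $a\in L_U$. Thus $1\le\kappa(U)\le|U|$. Call $U$ \emph{light} if $h_L(U)\le m+k$. We first find an $s$ for which $\kappa(U)=1$ for every light $U$.

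Fix a light $U$ and a nonconstant $c\in\F_p^U$. Let $\rho$ be the codimension in $L_U$ of
\begin{equation}
N=\{a\in L_U\mid c\cdot a\in L_U\}.
\end{equation}
We have $[c\cdot s,a]=[s,c\cdot a]$. As a function of $s\in L$, this vanishes identically precisely when $c\cdot a\in L^\perp=L$, that is, when $a\in N$. So for uniformly random $s\in L$, the probability that $c\in K(U)$ is $p^{-\rho}$.

To bound $\rho$, let $B_1,\ldots,B_t$ be the nonempty level sets of $c$. Since $t\ge2$, each of them is a cut. Taking powers of $c$ coordinatewise, define
\begin{equation}
N_j=\{a\in L_U\mid c\cdot a,\ c^2\cdot a,\ \ldots,\ c^j\cdot a\in L_U\},\qquad N_0=L_U.
\end{equation}
The space $N_j$ is the preimage of $N$ under the map $N_{j-1}\to L_U$, $a\mapsto c^{j-1}\cdot a$, so its codimension in $N_{j-1}$ is at most $\rho$. The indicator of each $B_l$ is a polynomial in $c$ of degree at most $t-1$. Hence $N_{t-1}\subseteq L_{B_1}\oplus\cdots\oplus L_{B_t}$, and \eqref{eq:h} gives
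\begin{equation}
\begin{split}
(t-1)\rho&\ge\dim L_U-\sum_{l=1}^t\dim L_{B_l}\\
&=\sum_{l=1}^th_L(B_l)-h_L(U)\ge(t-1)m-k.
\end{split}
\end{equation}
Thus $\rho\ge m-k\ge2k$. There are at most $(p+1)^k<p^{2k}$ pairs $(U,c)$, so by the union bound a suitable $s$ exists. We fix it. The set $[k]$ is light, and $\kappa([k])=1$ is statement (a).

For (b), put $W=W(s)$ and $L'=L[W]$, and let $S$ be a cut. Consider
\begin{equation}
G=\{a\in L\mid a_{\overline S}=c\cdot s\text{ for some }c\in\F_p^{\overline S}\}.
\end{equation}
Every $a\in L$ is orthogonal to $L_{\overline S}$, so any $c$ occurring here belongs to $K(\overline S)$. The kernel of $a\mapsto a_{\overline S}$ on $G$ is $L_S$, and therefore $\dim G\le\dim L_S+\kappa(\overline S)$. The map $G\to\F_p^S$, $a\mapsto([s_i,a])_{i\in S}$, vanishes on $G\cap W^\perp$, and its restriction to $L_S$ already has rank $|S|-\kappa(S)$. It follows that
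\begin{equation}\label{eq:G}
\dim(G\cap W^\perp)\le\dim L_S+\kappa(\overline S)+\kappa(S)-|S|.
\end{equation}

An element of $L'_S$ has the form $a+w$ with $a\in L\cap W^\perp$, $w\in W$ and $a_{\overline S}=-w_{\overline S}$. Then $a\in G$ and $a+w=a_S+w_S$. So $L'_S$ is contained in the image of
\begin{equation}
(G\cap W^\perp)\oplus\F_p^S\to V_S,\qquad(a,c)\mapsto a_S+c\cdot s.
\end{equation}
The kernel of this map contains the nonzero vector $(s,(-1,\ldots,-1))$. Together with \eqref{eq:G} this gives $\dim L'_S\le\dim L_S+\kappa(S)+\kappa(\overline S)-1$, or equivalently
\begin{equation}
h_{L'}(S)\ge h_L(S)+1-\kappa(S)-\kappa(\overline S).
\end{equation}
If $S$ is light, then so is $\overline S$, and the right hand side is $h_L(S)-1\ge m-1$. Otherwise it is at least $h_L(S)+1-k>m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shares}]
Let $L$ be the Lagrangian of $\psi$, so that $\lambda(L)=\lambda$. We construct $s^1,\ldots,s^r\in L$ such that for $0\le j\le r$ the spaces $W^j=W(s^1)+\cdots+W(s^j)$ have the following properties:
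\begin{enumerate}
\item[(i)] $W^j$ is isotropic;
\item[(ii)] $\lambda(L[W^j])\ge\lambda-j$;
\item[(iii)] if $c^1,\ldots,c^j\in\F_p^k$ and $\sum_{l\le j}c^l\cdot s^l\in L$, then every $c^l$ is constant.
\end{enumerate}
Here superscripts are indices. For $j=0$ there is nothing to prove.

Suppose that these properties hold for some $j<r$, and put $L^j=L[W^j]$. Apply Lemma~\ref{lem:step} to $L^j$ with $m=\lambda-j$. Write the resulting vector as $s=s^{j+1}+w$, with $s^{j+1}\in L\cap(W^j)^\perp$ and $w\in W^j$. Both $W^j$ and $(W^j)^\perp$ are direct sums of subspaces of the $V_i$, so they are closed under taking components. Hence $W^{j+1}=W^j+W(s)$ and $W(s)\perp W^j$, which proves (i). Moreover,
\begin{equation}
L^j\cap W(s)^\perp=\bigl(L\cap(W^{j+1})^\perp\bigr)+W^j.
\end{equation}
Adding $W(s)$ gives $L^j[W(s)]=L[W^{j+1}]$, so (ii) follows from part (b) of the lemma.

For (iii), suppose that $v=\sum_{l\le j+1}c^l\cdot s^l$ lies in $L$. Since $v\in W^{j+1}\subseteq(W^j)^\perp$, we have $v\in L^j$. The vector $c^{j+1}\cdot s$ differs from $v$ by an element of $W^j\subseteq L^j$, so it lies in $L^j$ too. By part (a), $c^{j+1}$ is constant. We may then subtract $c^{j+1}\cdot s^{j+1}\in L$ from $v$ and use the induction hypothesis.

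Now party $i$ measures $P(s^1_i),\ldots,P(s^r_i)$, which commute by (i). Denote the observed eigenvalues by $\zeta^{x_{i1}},\ldots,\zeta^{x_{ir}}$, and define $b\in\F_p^r$ by $P(s^l)\psi=\zeta^{b_l}\psi$. With $\psi$ normalized, the Fourier coefficients of the outcome distribution are
\begin{equation}
\mathbb E\,\zeta^{\sum_{i,l}c^l_ix_{il}}=\Bigl\langle\psi\Bigm|\prod_{i,l}P(s^l_i)^{c^l_i}\Bigm|\psi\Bigr\rangle.
\end{equation}
The operator on the right is proportional to $P(\sum_lc^l\cdot s^l)$. By (iii), its expectation vanishes unless each $c^l$ has a constant value $\gamma_l$, and in that case it equals $\zeta^{\sum_l\gamma_lb_l}$. These are the Fourier coefficients of the uniform distribution on $\{x\mid x_1+\cdots+x_k=b\}$. Party $1$ subtracts $b$ from its outcome, which amounts to changing the phases of its operators.
\end{proof}

For the last step we use a result of Lov\'asz and Sauermann \cite[Theorem 1.3]{LS}. For fixed $p$ and $k\ge3$, there are tuples $(y_{1,j},\ldots,y_{k,j})\in(\F_p^r)^k$, $j=1,\ldots,m$, with $m\ge\Gamma_{p,k}^{\,r-O(\sqrt r)}$, such that
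\begin{equation}\label{eq:sumfree}
y_{1,j_1}+\cdots+y_{k,j_k}=0\iff j_1=\cdots=j_k.
\end{equation}
Selecting independent blocks of a tensor by means of such sets goes back to Coppersmith and Winograd \cite{CW}.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write $E(\psi)=\lambda\log p$. We may assume that $\lambda\ge1$. For large $n$, apply Theorem~\ref{thm:shares} to the stabilizer state $\psi^{\otimes n}$ with $r=n\lambda-3k$. Let $\Pi_{i,y}$ be the projection of party $i$ for the outcome $y\in\F_p^r$. Then
\begin{equation}
\psi_x=(\Pi_{1,x_1}\otimes\cdots\otimes\Pi_{k,x_k})\psi^{\otimes n}
\end{equation}
is nonzero precisely for $x\in Z(\F_p^r)$. For each such $x$, the expression $(f_1\otimes\cdots\otimes f_k)\psi_x$ is a nonzero polynomial in the local linear functionals $f_i$. Choose the $f_i$ so that none of these finitely many polynomials vanishes. The maps $\sum_y\ket yf_i\Pi_{i,y}$ then transform $\psi^{\otimes n}$ into a state whose support is exactly $Z(\F_p^r)$.

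Let party $i$ keep only the basis states $y_{i,1},\ldots,y_{i,m}$. By \eqref{eq:sumfree} these are distinct, and the remaining state is $\GHZ_m$ up to rescaling. Consequently
\begin{equation}
R(\psi)\ge\frac{n\lambda-O(\sqrt n)}n\log\Gamma_{p,k}\to\lambda\log\Gamma_{p,k}
\end{equation}
as $n\to\infty$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:code} covers many familiar states. Hadamard gates on one colour class turn the graph state of a bipartite graph into a binary code state, and the code is connected when the graph is. Thus, with one qubit per party, cluster states on rectangular grids of any size and dimension yield exactly one GHZ state per copy. So does every genuinely entangled CSS ground state of the toric code. The absolutely maximally entangled states built from maximum distance separable codes have rate $\log q$. The smallest of these with $k\ge4$ is the four-qutrit state $\sum_{u,v}\ket u\ket v\ket{u+v}\ket{u+2v}$. In all these cases \eqref{eq:finite} shows more: the border subrank of the $n$th power is maximal up to a factor that depends only on $k$.

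If $C$ and its dual both have minimum distance at least $3$, then no tensor power $\psi$ of $\ket C$ has a continuous local symmetry other than scalars. Indeed, all two-party marginals of $\psi$ are maximally mixed. So for traceless local operators $X_i$, the vectors $\psi,X_1\psi,\ldots,X_k\psi$ are mutually orthogonal, and $\sum_iX_i\psi$ is a multiple of $\psi$ only if every $X_i$ is zero. These tensors are therefore not tight in any basis, in the sense of \cite{Strassen91,CVZ}, and yet their asymptotic subrank is maximal. The field of coefficients also matters. For the code $x_1+\cdots+x_k=0$ over $\F_p$, regarded as a tensor over $\F_p$, the slice rank method bounds the asymptotic subrank by $\Gamma_{p,k}<p$ \cite{BCC,LS}. Hence Theorem~\ref{thm:code}, unlike the theorem of \cite{VC17}, does not hold over every field.

The two theorems can be combined. Let $H$ be a hypergraph on $[k]$, and let the parties in each edge $e$ share the state of a connected code over $\F_{q_e}$, with one symbol each. Converting every factor into GHZ states and applying the weighted form of the result of \cite{VC17} shows that the rate is at least the minimum cut of $H$ with weights $\log q_e$. This is the exact rate whenever some minimum cut of $H$ isolates a single party, since the log-rank of the state across that cut equals its weight.

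Theorem~\ref{thm:stab} in turn gives a new proof of the Vrana--Christandl formula, without orthogonal representations. The product of $p$-level GHZ states on the edges of $H$ is a stabilizer state. Its rate and its minimum cut are $\log p$ times those of the two-level version, so it suffices to let $p\to\infty$. The result of \cite{LS} is not needed for this, because Lemma~\ref{lem:diag} already proves Theorem~\ref{thm:stab} with $p/(k-1)$ in place of $\Gamma_{p,k}$. The sharper constant matters for small $p$. For example, every four-party qubit stabilizer state satisfies $R\ge0.811\,E$.

Theorem~\ref{thm:shares} involves neither postselection nor communication, and it has a cryptographic meaning. Uniform shares of zero are the keys used in secure summation \cite{ZS}. Suppose that the parties want to generate such keys from copies of a stabilizer state in prime dimension, by LOCC and in secret from an outsider who hears their messages. The optimal rate is then exactly $E(\psi)$ bits per share and per copy. Theorem~\ref{thm:shares} applied to $\psi^{\otimes n}$ achieves it. Conversely, the shares give a two-party secret key across each cut, whose rate cannot exceed the entropy of entanglement \cite{HHHO}. On a cycle of $k$ EPR pairs the rate is therefore $2$, whereas a common key can be obtained only at rate $k/(k-1)$ \cite{Sun}.

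We do not know whether $R=E$ holds for all stabilizer states at fixed $p$, even for all graph states with one qubit per party. By the proof of Theorem~\ref{thm:stab}, the support of a GHZ state in the Fourier basis can always be produced at rate $E(\psi)$, so the remaining obstacle lies in the coefficients. The proof of Theorem~\ref{thm:code} overcomes it with a cyclic symmetry group of order about $2^{nE(\psi)}$, and we know of no such group for a general stabilizer state.

\end{document}
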